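# Heterogeneous Collaborative Learning Is Batched Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two models of bandit learning with limited interaction. In the heterogeneous collaborative model, agents sample adaptively from different environments and communicate in rounds. In the batched model, a single learner samples non-adaptively within each batch. We prove that the two models are equivalent for Bernoulli rewards with means bounded away from 0 and 1. Whatever the task, an $R$-round collaborative algorithm can be simulated in $R$ batches (or $R+1$, if no rough estimate of the means is given), losing a constant factor and a small additive term in the number of pulls of each arm. We use this to determine the round-regret tradeoff of heterogeneous federated bandits up to logarithmic factors, even when any agent may trigger communication.

## 1 Introduction

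Limited interaction in bandit learning has been studied in two models. In the *batched* model [PRCS16, AAAK17, GHRZ19], one learner commits to many pulls before seeing their outcomes. In the *collaborative learning* (CL) model [HKK+13, TZZ19], several agents see their own outcomes immediately, but seldom talk to each other. Collaborating agents can run any batched algorithm. When they share one environment the converse is false, because each agent can adapt within a round [TZZ19, KZ24]. Round lower bounds in the CL model have therefore been proved one problem at a time.

Karpov and Zhang [KZ22] found a problem for which this local adaptivity is of no use: fixed-time best arm identification with agents in *different* environments. Their proof divides the digits of each mean between two agents, so that neither can get ahead alone. We ask whether this is a feature of that problem or of the model. Our answer is: *against heterogeneous environments, local adaptivity is worth at most a constant factor beyond a short warm-up, for every learning task.*

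We define the models first, then state the results and compare them with earlier work.

**The Collaborative Learning Model.** There are $n$ arms and $K\ge2$ agents, who share a random string. In each round, every agent makes a sequence of pulls. It chooses each pull, and the moment to stop, from the random string, the earlier rounds, and its own outcomes in the current round. When all agents have stopped, they exchange everything they have seen and decide whether to continue. This covers the variants in [TZZ19] and [KZ22].

The *transcript* consists of the random string and all pulls and outcomes, listed by round and by agent. The final answer may depend on the whole transcript. We assume that every algorithm has some finite cap on its pulls and rounds; the cap never enters our bounds.

**Heterogeneous Environments.** A pull of arm $i$ by agent $k$ returns an independent $\mathrm{Ber}(\mu_{i,k})$ sample. The task concerns the *global means*
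$$\mu_i\triangleq\frac1K\sum_{k\in[K]}\mu_{i,k}.$$
An instance is *$h$-heterogeneous* if $|\mu_{i,k}-\mu_i|\le h$ for all $i,k$. The homogeneous setting is $h=0$. Readers interested only in unrestricted heterogeneity may take $h=1/8$ in the simulation and the lower bounds.

**The Batched Model.** A single learner pulls arms with distributions $\mathrm{Ber}(\mu_i)$. It chooses each batch, a possibly empty multiset of arms, from its coins and the outcomes of earlier batches.

**Regret Minimization.** Here every agent pulls one arm at each of $T$ time steps. The *regret* is the expected sum of $\max_j\mu_j-\mu_i$ over all $KT$ pulls, where $i$ is the arm pulled. This is the federated bandit objective of [SS21].

For this problem we also allow *event-triggered* algorithms, in which any single agent may *call* a communication phase after any step. The number of rounds is the number of phases plus one. We write
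$$M\triangleq \frac{KT}{n},\qquad \gamma_R\triangleq\frac1{2^{R+1}-2}.$$

**Our Results.** Our main result is a simulation theorem.

**Theorem 1 (Main Theorem).** *Let $h\in(0,1/8]$, $\varepsilon\in(0,1)$, $c\in[1/4,3/4]^n$, and $s=\lceil 8h^{-2}\ln(20n/\varepsilon)\rceil$. For each $\mu$ with $\|\mu-c\|_\infty\le h/4$ there is a distribution $\mathcal D_\mu$ on $h$-heterogeneous instances with global means $\mu$, such that the following holds. For every CL algorithm $\mathcal A$ there is a batched algorithm $\mathcal B$, not depending on $\mu$, which outputs a transcript of $\mathcal A$ and satisfies:*

1. *On arms with means $\mu$, the output is within total variation distance $\varepsilon$ of the transcript of $\mathcal A$ on an instance drawn from $\mathcal D_\mu$.*
2. *On every run, the number of batches equals the number of rounds in the output. The first $r$ batches pull arm $i$ at most $2^{23}(N_i(r)+s)$ times, where $N_i(r)$ is the number of pulls of arm $i$ in the first $r$ rounds of the output.*

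One extra batch removes the need to know $c$ (Remark 11). The reverse simulation is easy (Lemma 16), so the two models are equivalent.

The first application is to regret.

**Theorem 2.** *Let $KT\ge n\ge2$ and $h\in(0,1/8]$. Let $\rho$ be the worst-case regret of an event-triggered algorithm over $h$-heterogeneous instances.*

*(a) If the algorithm never uses more than $R$ rounds, then*
$$\rho=\Omega\Big(100^{-R}\sqrt{nKT}\,\big(h^2M/\ln n\big)^{\gamma_R}\Big).$$

*(b) Suppose that $\rho\le\beta\sqrt{nKT}$ with $\beta\ge1$, and that $h^2M\ge C\ln^2n$ for a large universal constant $C$. Then on some $h$-heterogeneous instance the expected number of rounds is at least*
$$\frac1{10}\log_2\frac{\ln(h^2M)}{\ln(2\beta)}-O(1).$$

A simple algorithm matches this bound.

**Theorem 3.** *For $h\in(0,1]$, $R\ge1$ and $T\ge nK/h^2$, there is an $R$-round algorithm with fixed round lengths whose regret on every $h$-heterogeneous instance is $O\big(R\sqrt{nKT\ln(nKT)}\,(h^2M)^{\gamma_R}\big)$.*

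Hence for $T\ge nK/h^2$ and every $R$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{nKT}\,(h^2KT/n)^{1/(2^{R+1}-2)}\Big),$$
where the tilde hides factors polylogarithmic in $nKT$. Indeed, $100^R$ is polylogarithmic up to $R=\lceil\log_2\log_2(h^2M)\rceil$. From there on $(h^2M)^{\gamma_R}\le2$, and the classical $\Omega(\sqrt{nKT})$ bound applies.

In particular, for fixed $n$ and $K$, regret $\tilde O(\sqrt T)$ takes $(1+o(1))\log_2\log T$ rounds, even if $h$ is as small as $T^{-0.49}$. For $h=0$ it takes no communication at all.

The second application is to fixed-confidence identification, where agents may stay idle and only pulls are charged.

**Theorem 4.** *Let $h\in(0,1/8]$, $\Delta_{\min}\in(0,h/4]$ and $\beta\ge1$. Suppose that on every two-arm $h$-heterogeneous instance with gap $\Delta=|\mu_1-\mu_2|\ge\Delta_{\min}$, with probability at least $0.9$, a CL algorithm outputs the best arm using at most $R$ rounds and $\beta/\Delta^2$ pulls in total. Then $R=\Omega\big(\ln(h/\Delta_{\min})/\ln(2\beta)\big)$.*

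### 1.1 Related Work

The closest work is [KZ22]. We take from it the idea of splitting each mean between two parties who then make progress alternately. Its lower bound is proved by round elimination on a distribution designed for fixed-time best arm identification. It gives no general reduction, and it does not treat regret or fixed confidence.

In the homogeneous setting, lower bounds are limited by the number of agents. The gap-dependent regret bound of [KZ24] is $\tilde\Omega(\min\{K,(KT)^{1/R}\}/\Delta)$, and the fixed-confidence bound of [TZZ19] is at most of order $\sqrt K$ rounds. Near-optimal regret is possible there with communication independent of $T$ [WHCW20]. Our bounds hold already for two agents.

In the heterogeneous setting, [SS21] gave regret algorithms with logarithmic communication. The fixed-confidence algorithm of [RVK22] uses $O(\log(1/\Delta_{\min}))$ rounds, which Theorem 4 shows to be optimal up to a $\log\log(1/\Delta_{\min})$ factor. As noted in [KZ24], [RVK22] gives no lower bound on the round-regret tradeoff, and we know of none that exploits heterogeneity. For identification with client-specific arm sets, [CKTC22] bounds the spacing of the communication times of almost-optimal algorithms.

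The exponent $\gamma_R$ and the associated time grid come from batched bandits [PRCS16, GHRZ19]. We credit other tools where they are used.

## 2 Technical Overview of the Main Result

For this overview, consider one arm, two agents Alice and Bob, and Gaussian rewards.

**From Interleaved Digits to Random Shares.** In [KZ22], Alice holds the odd digits of the mean and Bob holds the even digits. This hides a mean drawn from a special distribution. A reduction must hide an arbitrary mean, at all scales at once. We therefore write $\mu=u^A+u^B$, where Alice's share $u^A$ is a Gaussian whose law does not depend on $\mu$.

**An Information Clock.** Suppose that the two shares are known with precisions (inverse variances) $x^A$ and $x^B$. Then $\mu$ is known with precision
$$\tau=\frac{x^Ax^B}{x^A+x^B}\le\min\{x^A,x^B\}.$$
All observations can be generated from one Brownian motion with drift $\mu$, read up to time $\tau$. Robbins and Siegmund [RS74] used the same time scale for sequential tests between two normal populations.

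**One Batch per Round.** While only Bob samples, $x^A$ is frozen, so the clock cannot pass $x^A$ whatever he does. The simulator can thus obtain in advance all of the path that Bob will need. The same holds with the roles exchanged. Since the agents do not interact within a round, we may run them in the order
$$A_1\ \big|\ B_1\,B_2\ \big|\ A_2\,A_3\ \big|\ B_3\,B_4\ \big|\cdots,$$
where subscripts are rounds and each bar is a batch.

**Returning to Bernoulli Rewards.** We convert between Gaussian and Bernoulli samples in blocks of doubling length. The conversions lose a constant factor, and their errors are exponentially small in the block length.

## 3 The Simulation

This section proves Theorem 1. We use the following notation.

- Group $A$ consists of $\lfloor K/2\rfloor$ agents and group $B$ of the rest. Their fractions of the agents are $w_A\in[1/3,1/2]$ and $w_B=1-w_A$. For a group $g$, the other group is $\bar g$.
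- The *leader* of round $r$ is $A$ if $r$ is odd and $B$ if $r$ is even.
- $G,G'$ are independent standard Gaussians. We often use $\mathbf E\,e^{t|G|}\le2e^{t^2/2}$.

### 3.1 The Hard Input Distribution and Its Properties

For each arm $i$, draw $Z_i\sim\mathcal N(0,1/s)$ independently, conditioned on $|Z_i|\le h/2$. Give every agent of group $g$ the local mean $\mu_i^g$, where
$$\mu_i^A=c_i+Z_i,\qquad \mu_i^B=\frac{\mu_i-w_A\mu_i^A}{w_B}.\tag{1}$$
This defines $\mathcal D_\mu$. The global mean of arm $i$ is $\mu_i$. Moreover,
$$|\mu_i^B-\mu_i|=\frac{w_A}{w_B}|\mu_i^A-\mu_i|\le|\mu_i^A-\mu_i|\le h,\qquad |\mu_i^B-c_i|\le2|\mu_i-c_i|+|Z_i|\le h.$$
So the instance is $h$-heterogeneous, and all local means lie in $[1/8,7/8]$.

### 3.2 Exchanging Gaussian and Bernoulli Samples

In each direction we find a signed kernel that performs the conversion exactly, and then truncate it. This strategy is from [LBP24, LBP25]. To control signs we use the following lemma, proved by an induction in the style of Heilmann and Lieb [HL72]. Here $\mathrm i=\sqrt{-1}$.

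**Lemma 5.** *Let $a_1,\dots,a_m\ge a>0$ and $b_1,\dots,b_m\in[-b,b]$, with $mb^2\le a^2/4$. Then $\mathbf E\prod_j(a_j+\mathrm ib_jG)$ is real and positive.*

*Proof.* Let $Q_S=\mathbf E\prod_{j\in S}(a_j+\mathrm ib_jG)$, so that $Q_\emptyset=1$. The identity $\mathbf E[Gf(G)]=\mathbf Ef'(G)$ gives, for $j\in S$,
$$Q_S=a_jQ_{S\setminus j}-\sum_{k\in S\setminus j}b_jb_kQ_{S\setminus\{j,k\}}.$$
We show by induction on $|S|$ that $Q_S\ge\frac a2Q_{S\setminus j}>0$ for all $j\in S$. The hypothesis gives $0<Q_{S\setminus\{j,k\}}\le\frac2aQ_{S\setminus j}$. Hence $Q_S\ge(a-2mb^2/a)Q_{S\setminus j}\ge\frac a2Q_{S\setminus j}$. ∎

By rotation invariance, $\mathbf E(G'+\mathrm iG)^j=0$ for $j\ge1$. So for every polynomial $f$,
$$\mathbf Ef\big(\theta+\sigma(G'+\mathrm iG)\big)=f(\theta).\tag{2}$$

**Lemma 6.** *For every integer $\ell\ge1$ there is a randomized map $\Phi_\ell:\mathbb R\to\{0,1\}^\ell$ with the following property. If $\theta\in[1/8,7/8]$ and $Y\sim\mathcal N(\theta,2^{-10}/\ell)$, then $\Phi_\ell(Y)$ is within total variation distance $4e^{-\ell}$ of $\mathrm{Ber}(\theta)^{\otimes\ell}$.*

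*Proof.* Let $\sigma^2=2^{-10}/\ell$. For $z\in\{0,1\}^\ell$ with $|z|$ ones, define
$$Q_z(y)=\mathbf E\big[(y+\mathrm i\sigma G)^{|z|}(1-y-\mathrm i\sigma G)^{\ell-|z|}\big].$$
These numbers are real and sum to 1 over $z$. By (2), $\mathbf EQ_z(Y)=\theta^{|z|}(1-\theta)^{\ell-|z|}$.

For $y\in[1/16,15/16]$, Lemma 5 with $a=1/16$ and $b=\sigma$ shows that all $Q_z(y)$ are positive. For such $y$, let $\Phi_\ell(y)=z$ with probability $Q_z(y)$. For other $y$, output the zero string.

For complex $\zeta$ we have $|\zeta|+|1-\zeta|\le1+2|\zeta-\theta|$. Therefore
$$1\le\sum_z|Q_z(y)|\le\mathbf E\,e^{2\ell(|y-\theta|+\sigma|G|)}.$$
Write $Y=\theta+\sigma G'$. The output law differs from $(Q_z(Y))_z$ only if $\sigma|G'|>1/16$. So the distance is at most
$$\mathbf E\big[\mathbf 1\{\sigma|G'|>\tfrac1{16}\}\,e^{2\ell\sigma(|G'|+|G|)}\big]\le e^{-62\ell/16}\,\mathbf E e^{64\ell\sigma|G'|}\,\mathbf E e^{2\ell\sigma|G|}\le4e^{-62\ell/16+2\ell+\ell/512}\le4e^{-\ell}.\qquad∎$$

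**Lemma 7.** *For every integer $\ell\ge1$ there is a randomized map $\Psi_\ell:\{0,1\}^{192\ell}\to\mathbb R$ with the following property. If its input is $\mathrm{Ber}(\theta)^{\otimes192\ell}$ with $\theta\in[0,1]$, then its output is within total variation distance $e^{-\ell}$ of $\mathcal N(\theta,1/\ell)$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,1/\ell)$ and let $k=64\ell$. For integers $N\ge0$ define the real function
$$f_N(y)=\varphi(y)\,\mathbf E\Big(1+\frac{y+\mathrm iG/\sqrt\ell}{64}\Big)^N.$$
By (2), $\int f_N=1$. By Lemma 5 with $a=1/2$ and $b=1/(64\sqrt\ell)$, we have $f_N(y)>0$ whenever $y\ge-32$ and $N\le3k$.

The map draws $P\sim\mathrm{Poisson}(k)$. If $P>3k$, it samples from $\varphi$. Otherwise it lets $N$ be the number of ones among the first $P$ bits, and samples from the density proportional to $f_N\mathbf 1_{[-32,\infty)}$.

For the analysis, extend the input to an infinite sequence, so that $N$ is always defined and is $\mathrm{Poisson}(k\theta)$. Since $\mathbf E(1+\zeta)^N=e^{k\theta\zeta}$,
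$$\mathbf Ef_N(y)=\varphi(y)\,\mathbf Ee^{\ell\theta y+\mathrm i\theta\sqrt\ell G}=\varphi(y-\theta).$$
It therefore suffices to bound the expected $L^1$ distance between $f_N$ and the density that is sampled.

If $P\le3k$, this distance is at most $2\int_{y<-32}|f_N|$. With $Y\sim\varphi$,
$$\int_{y<-32}|f_N|\le\mathbf E\big[\mathbf 1\{Y<-32\}e^{3\ell|Y|+3\sqrt\ell|G|}\big]\le e^{-32\ell}\,\mathbf Ee^{-4\ell Y}\cdot2e^{4.5\ell}\le2e^{-19\ell}.$$

For the other case, let $V=1+(|G|+|G'|)/(64\sqrt\ell)$, so that $1\le\|f_N\|_1\le\mathbf E[V^P\mid P]$. The event $P>3k$ contributes at most
$$2\,\mathbf E[\mathbf 1\{P>3k\}V^P]\le2\cdot8^{-k}\,\mathbf E(2V)^P=2(e/8)^k\,\mathbf Ee^{2\sqrt\ell(|G|+|G'|)}\le8e^{-60\ell}.$$
The total variation distance is thus at most $\frac12(4e^{-19\ell}+8e^{-60\ell})\le e^{-\ell}$. ∎

### 3.3 The Gaussian Run and Its Posterior Distributions

We execute $\mathcal A$ sequentially. In each round we run the leader's agents one after another, and then the other agents. For each group $g$ and arm $i$ there is a *tape* of bits, and each pull of arm $i$ by an agent of $g$ reads the next bit. If these bits are independent $\mathrm{Ber}(\mu_i^g)$, the transcript has the correct law, because agents do not interact within a round.

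Cut each tape into *blocks* of lengths $s,2s,4s,\dots$. A block is *opened* when its first bit is read. After $N$ bits of a tape have been read, its opened blocks have total length at most $2N+s$.

The *Gaussian run* differs from this execution in two ways.

1. A block of length $\ell$ on tape $(g,i)$ is $\Phi_\ell(Y)$, for an independent $Y\sim\mathcal N(\mu_i^g,2^{-10}/\ell)$.
2. The variables $Z_i$ in (1) are not conditioned on $|Z_i|\le h/2$.

Define the *shares* $u_i^g=w_g\mu_i^g$, so that $u_i^A+u_i^B=\mu_i$. We call $X=w_gY$ the *observation* of the block. Given the shares, it has law $\mathcal N(u_i^g,1/p)$, with *precision* $p=2^{10}\ell/w_g^2$.

For each arm we keep four numbers, initially
$$x_i^A=s/w_A^2,\qquad S_i^A=x_i^Aw_Ac_i,\qquad x_i^B=S_i^B=0.$$
An observation $X$ of precision $p$ on tape $(g,i)$ adds $p$ to $x_i^g$ and $pX$ to $S_i^g$. The *clock* of arm $i$ is
$$\tau_i\triangleq\frac{x_i^Ax_i^B}{x_i^A+x_i^B}\le\min\{x_i^A,x_i^B\}.\tag{3}$$

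The next lemma describes the Gaussian run without reference to the shares.

**Lemma 8.** *Fix $\mu$. Condition on the shared random string and on the observations and bits of all blocks opened so far. Suppose that the next block to be opened is on tape $(g,i)$ and has precision $p$. Write $x=x_i^g$ and $y=x_i^{\bar g}$. Then its observation has law $\mathcal N(\kappa+\lambda\mu_i,\,v)$, where*
$$\kappa=\frac{S_i^g-S_i^{\bar g}}{x+y},\qquad\lambda=\frac y{x+y},\qquad v=\frac1p+\frac1{x+y}.$$
*It increases $\tau_i$ by exactly $d\triangleq\lambda^2/v$.*

*Proof.* The choice of each block depends only on earlier observations and on coins independent of the shares. So the posterior of the shares is proportional to the prior times the Gaussian likelihoods, and it factorizes over arms. The initial values of $x_i^A$ and $S_i^A$ account for the prior. The posterior density of $u_i^g$ at $u$ is therefore proportional to
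$$\exp\Big(S_i^gu-\frac x2u^2+S_i^{\bar g}(\mu_i-u)-\frac y2(\mu_i-u)^2\Big).$$
This is $\mathcal N(\kappa+\lambda\mu_i,1/(x+y))$. Adding independent noise of variance $1/p$ gives the first claim.

Since $\tau_i=y-y^2/(x+y)$, replacing $x$ by $x+p$ increases $\tau_i$ by
$$\frac{py^2}{(x+y)(x+y+p)}=\frac{\lambda^2}v.\qquad∎$$

### 3.4 The Simulator

For each arm, $\mathcal B$ builds a path $W_i$ with $W_i(0)=0$, known on an interval $[0,\omega_i]$. Initially $\omega_i=0$. The time axis is cut into *segments* of lengths $s,2s,4s,\dots$.

To *fetch* a segment of length $\ell$, $\mathcal B$ pulls arm $i$ exactly $192\ell$ times and applies $\Psi_\ell$ to get a number $Y$. It sets the increment of $W_i$ over the segment to $\ell Y$, and interpolates with an independent Brownian bridge.

---

**The Simulator $\mathcal B$.** Draw the shared random string. For $r=1,2,\dots$, until $\mathcal A$ stops:

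1. Run round $r$ for the agents of its leader $g$.
2. (*Batch $r$.*) For each arm $i$, fetch the fewest further segments that make $\omega_i\ge x_i^g$.
3. Run round $r$ for the agents of $\bar g$, and then perform the communication phase.

Whenever Step 1 or Step 3 opens a block of length $\ell$ on a tape $(g',i)$, compute $\kappa,\lambda,v,d$ as in Lemma 8, and set
$$X=\begin{cases}\kappa+\lambda\,\dfrac{W_i(\tau_i+d)-W_i(\tau_i)}d&\text{if }\lambda>0,\\[2mm] \text{a fresh sample of }\mathcal N(\kappa,v)&\text{if }\lambda=0.\end{cases}\tag{4}$$
Fill the block with $\Phi_\ell(X/w_{g'})$, and update $x_i^{g'}$ and $S_i^{g'}$.

---

We first check that $\mathcal B$ is a legal batched algorithm and bound its cost.

**Lemma 9.** *Rule (4) reads $W_i$ only on $[0,\omega_i]$. The first $r$ batches pull arm $i$ at most $2^{23}(N_i(r)+s)$ times.*

*Proof.* Before batch 1 only group $A$ acts. Thus $x_i^B=0$ and $\lambda=0$, and no path is read.

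Let $g$ lead round $r$. After batch $r$ and before batch $r+1$, only $\bar g$ acts: it finishes round $r$ and leads round $r+1$. So $x_i^g$ is constant during this period, and (3) gives $\tau_i\le x_i^g\le\omega_i$ after every observation. This proves the first claim.

At the time of batch $r$, at most $N_i(r)$ bits have been read from either tape of arm $i$. Since $w_A,w_B\ge1/3$, both $x_i^A$ and $x_i^B$ are at most
$$\bar x=9s+9\cdot2^{10}(2N_i(r)+s).$$
Segment lengths double, so $\omega_i\le2\bar x+s$. The number of pulls is $192\,\omega_i\le2^{23}(N_i(r)+s)$. ∎

The *ideal simulator* is $\mathcal B$ with each output of $\Psi_\ell$ on arm $i$ replaced by an exact sample of $\mathcal N(\mu_i,1/\ell)$.

**Lemma 10.** *The transcripts of the ideal simulator and of the Gaussian run have the same law.*

*Proof.* Generate all segments in advance. In the ideal simulator the $W_i$ are then independent Brownian motions with drifts $\mu_i$.

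At any moment, the observations made so far and the current clocks depend on each $W_i$ only through $[0,\tau_i]$. The clocks take countably many values. By induction and the Markov property, conditioned on the past of the simulated run, the next increment $W_i(\tau_i+d)-W_i(\tau_i)$ has law $\mathcal N(\mu_id,d)$.

So $X$ in (4) is Gaussian with mean $\kappa+\lambda\mu_i$ and variance $\lambda^2/d=v$. It has this mean and variance for $\lambda=0$ as well. By Lemma 8, the two processes have the same conditional law at every step. ∎

**Putting Things Together (Proof of Theorem 1).** Item 2 follows from Lemma 9 and the fact that Step 2 is executed once per round. For Item 1, start with the true transcript under $\mathcal D_\mu$ and make four changes.

- Generate the blocks of all $2n$ tapes by $\Phi_\ell$. By Lemma 6, this costs at most $2n\sum_{j\ge0}4e^{-2^js}\le16ne^{-s}$ in total variation.
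- Remove the conditioning of the $Z_i$. This costs at most $2ne^{-sh^2/8}$ and gives the Gaussian run.
- Pass to the ideal simulator. By Lemma 10, this costs nothing.
- Generate all segments by $\Psi_\ell$. Different segments use disjoint pulls, so by Lemma 7 this costs at most $n\sum_{j\ge0}e^{-2^js}\le2ne^{-s}$.

We have arrived at the output of $\mathcal B$, at total cost at most $20ne^{-sh^2/8}\le\varepsilon$. ∎

**Remark 11.** Suppose we know only that $\mu\in[1/4,3/4]^n$. Add an initial batch of $s$ pulls per arm, and let $c$ be the empirical means clipped to $[1/4,3/4]$. By Hoeffding's inequality, $\|\mu-c\|_\infty\le h/4$ except with probability $\varepsilon/10$. Mixing the distributions $\mathcal D_\mu$ over the good values of $c$ gives Theorem 1 for all such $\mu$, with error $2\varepsilon$ and this one extra batch.

## 4 The Impossibility Results

Throughout this section $c=(1/2,\dots,1/2)$. We use a standard consequence of the chain rule and Pinsker's inequality.

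**Fact 12.** *Suppose that a single-agent algorithm, run on means $c$, pulls arm $i$ an expected $N$ times. Changing the mean of that arm by $\pm\Delta$, where $\Delta\le1/4$, changes the law of the run by at most $\Delta\sqrt{2N}$ in total variation.*

### 4.1 Regret Minimization

Fix an event-triggered algorithm with worst-case regret $\rho$. Fix $\varepsilon$, and let $s$ be as in Theorem 1. Let $\Pr_0$ refer to an instance drawn from $\mathcal D_c$. An *epoch* $(t,t']$ is *active* if a call is made after one of the steps $t+1,\dots,t'$.

The following lemma says that a long epoch must often be active, since neither group can tell by itself whether a call is needed.

**Lemma 13.** *Let $F$ be an event determined by the random string and the first $t$ steps, with $q=\Pr_0[F]\ge40\varepsilon$. If $\Pr_0[F\text{ and }(t,t']\text{ is active}]\le q/10$, then*
$$\rho\ge\frac{q^2K(t'-t)}{2^{23}\sqrt{s+Kt/n}}.$$

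*Proof.* Let $\Delta=q/(2^{17}\sqrt{s+Kt/n})$, which is at most $h/4$. For $i\in[n]$, let $\Pr_i$ refer to $\mathcal D_{c+\Delta e_i}$.

Define a *muted run*, with the same random string and outcomes as the real run. It follows the real run through step $t$, including any communication after that step. Then each agent continues as if nobody else had called, and stops at its own first call or after step $t'$. The two runs agree up to the first call in the epoch. Let $C_g$ be the event that an agent of group $g$ calls during the epoch in the muted run. The epoch is active exactly on $C_A\cup C_B$.

Fix a group $g$. Let $E_1,\dots,E_n$ be events determined by the random string, the first $t$ steps, and the part of the muted run performed by $g$. We claim that
$$\frac1n\sum_i\big|\Pr\nolimits_i[E_i]-\Pr\nolimits_0[E_i]\big|\le\frac q{10}.\tag{5}$$

To see this, view the muted run as a CL algorithm with $t$ one-step rounds and one last round. Insert an empty round if necessary, so that $g$ leads the last round. Apply Theorem 1, and stop $\mathcal B$ just before its last batch. By then $\mathcal B$ has completed Step 1 of the last round, so it has decided every $E_i$. It has made at most $2^{23}(Kt+ns)$ pulls. By Fact 12 and Jensen's inequality, the left side of (5) is at most
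$$2\varepsilon+2^{12}\Delta\sqrt{s+Kt/n}\le\frac q{20}+\frac q{32}.$$
This proves (5). It holds for both groups, because $\mathcal D_\mu$ does not depend on the algorithm.

Let $U_i$ be the event that, during the epoch of the muted run, group $A$ pulls arm $i$ more than $w_AK(t'-t)/2$ times. These $n\ge2$ events are disjoint. So $E_i=F\setminus(C_A\cup U_i)$ satisfies
$$\frac1n\sum_i\Pr\nolimits_0[E_i]\ge q-\frac q{10}-\frac q2=0.4q.$$
Also $\Pr_0[F\cap C_B]\le0.1q$. Apply (5) to the events $E_i$ with $g=A$, and to $F\cap C_B$ with $g=B$. We get
$$\frac1n\sum_i\Pr\nolimits_i[E_i\setminus C_B]\ge0.3q-0.2q=0.1q.$$

On $E_i\setminus C_B$ the real and muted runs agree through step $t'$, and group $A$ makes at least $K(t'-t)/6$ pulls of arms other than $i$. Under $\Pr_i$, each of them costs $\Delta$. Hence $\rho\ge q\Delta K(t'-t)/60$, and the lemma follows. ∎

**The Time Grid.** For a parameter $\Lambda\ge2^{23}\rho$, set $t_0=0$ and
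$$m_j=s+\frac{Kt_j}n,\qquad t_{j+1}=\min\Big\{T,\ t_j+\Big\lfloor\frac{\Lambda\sqrt{m_j}}K\Big\rfloor+1\Big\}.$$
Let $J$ be the first index with $t_J=T$. Then
$$K(t_j-t_{j-1})>\Lambda\sqrt{m_{j-1}}\qquad\text{for }1\le j<J.\tag{6}$$

We use the classical lower bound [ACFS02; BC12, Theorem 3.4]: with $n\ge2$ Bernoulli arms and $N\ge n$ pulls, every algorithm has regret at least $\sqrt{nN}/20$ on some instance. One learner can run all $K$ agents on a homogeneous instance, so $\rho\ge\sqrt{nKT}/20$.

**Lemma 14.** *If $s\le M$, then $3\Lambda\ge\sqrt{nKT}\,(M/s)^{\gamma_J}$.*

*Proof.* Let $a=\Lambda/n$. The classical bound gives $a\ge\sqrt{2M}\ge\sqrt{m_j}$. Considering the first step on the homogeneous instances with means $e_1$ and $e_2$ gives $\rho\ge K/2$, so $a\ge K/n$. Therefore
$$m_{j+1}\le m_j+a\sqrt{m_j}+K/n\le3a\sqrt{m_j}.$$
Iterating from $m_0=s$ yields $M\le m_J\le(3a)^{2-2^{1-J}}s^{2^{-J}}$. This rearranges to $3a\ge\sqrt M(M/s)^{\gamma_J}$. Finally, $n\sqrt M=\sqrt{nKT}$. ∎

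**Putting Things Together (Proof of Theorem 2).** For (a), take $\varepsilon=10^{-R}/4$ and $\Lambda=2^{23}100^R\rho$. Then $s=O(R\ln n/h^2)$. Since $R^{\gamma_R}=O(1)$, it suffices to show $\rho=\Omega(100^{-R}\sqrt{nKT}(M/s)^{\gamma_R})$. If $s>M$, this follows from the classical bound. Otherwise, by Lemma 14, it suffices to show $J\le R$.

Suppose $J>R$. Let $F_j$ be the event that the first $j$ epochs of the grid are all active. Then $\Pr_0[F_0]=1$, and $\Pr_0[F_R]=0$ because there are at most $R-1$ communication phases. Take the first $j\le R$ with $\Pr_0[F_j]\le\Pr_0[F_{j-1}]/10$. Then $q=\Pr_0[F_{j-1}]\ge10^{1-R}=40\varepsilon$. Lemma 13 and (6) give $\rho>q^2\Lambda/2^{23}\ge\rho$, a contradiction.

For (b), take $\varepsilon=1/40$ and $\Lambda=2^{23}\rho$. Then $s=O(\ln n/h^2)$, so $M/s\ge\sqrt{h^2M}>1$ when $C$ is large. By (6) and Lemma 13 with $q=1$, each of the first $J-1$ epochs is active with probability more than $1/10$ under $\Pr_0$. So on some instance the expected number of phases is at least $(J-1)/10$. Lemma 14 gives $2^{25}\beta\ge(h^2M)^{2^{-J-2}}$, that is,
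$$J\ge\log_2\frac{\ln(h^2M)}{\ln(2\beta)}-O(1).\qquad∎$$

### 4.2 Pure Exploration

Here Theorem 1 is used as a black box. The batched part of the next proof compares a geometric sequence of gaps, as in [TZZ19, TD25].

*Proof of Theorem 4.* Apply Theorem 1 with $n=2$ and $\varepsilon=0.01$, so that $s=O(1/h^2)$. Fix $\Delta\in[\Delta_{\min},h/4]$ and let $\mu^\pm=(1/2\pm\Delta,1/2)$. On either input, with probability at least $0.89$, $\mathcal B$ is correct and uses at most $R$ batches and at most
$$2^{23}(\beta/\Delta^2+2s)\le\beta'/\Delta^2$$
pulls. Here $\beta'$ is a universal constant times $\beta$.

Let $u=1/(2000\Delta^2)$. Define three disjoint events.

- $E_\Delta$: one of the first $R$ batches raises the total number of pulls from at most $u$ to a value in $(u,\beta'/\Delta^2]$.
- $F^+$ and $F^-$: $\mathcal B$ halts after at most $u$ pulls, with the correct answer for $\mu^+$ and $\mu^-$ respectively.

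Under $\mu^\pm$, the event $E_\Delta\cup F^\pm$ has probability at least $0.89$. A batch is chosen before its outcomes are seen, so all three events are decided after at most $u$ outcomes. Since $\Delta\sqrt{2u}<0.04$, Fact 12 gives $\Pr[E_\Delta]+\Pr[F^\pm]\ge0.85$ under the means $c$, for both signs. Adding the two inequalities and using disjointness, we get $\Pr[E_\Delta]\ge0.7$ under $c$.

Now take $\Delta_j=\frac h4(2000\beta')^{-j/2}$ for $j=0,\dots,J$, where $J=\lfloor2\ln(h/(4\Delta_{\min}))/\ln(2000\beta')\rfloor$. The intervals $(u,\beta'/\Delta^2]$ for these gaps are disjoint. So at most $R$ of the events $E_{\Delta_j}$ occur on any run. Taking expectations under $c$ gives $R\ge0.7(J+1)$, which proves the theorem. ∎

Because the overhead in Theorem 1 is constant, much finer bounds transfer too. Consider inputs with one arm of mean $1/2$ and $n-1$ arms of mean $1/2-\Delta$. By [AAAK17], a batched algorithm that finds the best arm with probability $0.9$ using $O(n/\Delta^2)$ pulls needs $\Omega(\log^*n)$ batches.

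**Corollary 15.** *Let $n\ge3$, $h\le1/8$ and $\Delta\le h/(4\sqrt{\ln n})$. A CL algorithm that finds the best arm with probability $0.99$ on all $h$-heterogeneous instances with these global means, using $O(n/\Delta^2)$ pulls in total, needs $\Omega(\log^*n)$ rounds.*

*Proof.* Apply Theorem 1 with $\varepsilon=0.01$. Since $ns=O(n/\Delta^2)$, the batched algorithm makes $O(n/\Delta^2)$ pulls, and it succeeds with probability at least $0.98$. ∎

On homogeneous instances, one agent can do this alone by median elimination [EMM02].

## 5 The Algorithm

We first record the easy direction of the equivalence, which adapts an observation of [KZ24].

**Lemma 16.** *Every batched algorithm can be run on the global means of any heterogeneous instance, with one round per batch and the same pulls. A batch of $z$ pulls gives each agent $z/K$ pulls in expectation.*

*Proof.* Assign each pull independently to a uniformly random agent, and hide the assignment from the batched algorithm. A pull of arm $i$ then returns an independent $\mathrm{Ber}(\mu_i)$ sample. ∎

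For Theorem 3 we use successive elimination. In the first round each agent discards, by itself, the arms whose gaps are much larger than $h$. The later rounds follow the batched grid of [PRCS16, GHRZ19], started at $1/h^2$.

Let $\hat\mu_{i,k}(u)$ be the average of agent $k$'s first $u$ outcomes on arm $i$, and let $\hat\mu_i(u)=\frac1K\sum_k\hat\mu_{i,k}(u)$.

---

**Algorithm 1.** Set $L=\ln(nKT)$, $a=\sqrt M(h^2M)^{\gamma_R}$ and $m_0=1/h^2$. For $r=1,\dots,R$, set
$$m_r=a\sqrt{m_{r-1}},\qquad t_r=\lceil nm_r/K\rceil,\qquad u_r=\lfloor t_r/n\rfloor.$$
Round $r$ ends after step $t_r$. Each agent starts with all arms as candidates.

1. At every step, each agent pulls a candidate that it has pulled least often.
2. In round 1, whenever agent $k$ has pulled each of its candidates exactly $u\ge1$ times, it drops every $i$ such that $\hat\mu_{i,k}(u)<\hat\mu_{j,k}(u)-2h-2\sqrt{L/u}$ for some candidate $j$.
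3. After round $r<R$, let $S$ be the set of arms that are candidates for all agents. If $S\neq\emptyset$, every agent keeps exactly those $i\in S$ with $\hat\mu_i(u_r)\ge\max_{j\in S}\hat\mu_j(u_r)-2\sqrt{L/(Ku_r)}$.

---

*Proof of Theorem 3.* We first check the schedule. The assumption $T\ge nK/h^2$ gives $ah\ge h\sqrt M\ge K$. Since $a^2/m_r=(a^2h^2)^{2^{-r}}$, the sequence $m_r$ increases to $m_R=M$, and so $t_R=T$. For $r\ge1$ we have $m_r\ge m_1=a/h\ge K$. Hence
$$Kt_r\le2nm_r,\qquad Ku_r\ge m_r/2.$$

Candidate sets only shrink. So if an agent has pulled a current candidate $u$ times, it has pulled every other arm at most $u+1$ times. At time $t_r$ it has therefore pulled each candidate at least $u_r$ times, and Step 3 is well defined.

Let $\mathcal E$ be the event that for all $i$, $k$ and $u\le T$,
$$|\hat\mu_{i,k}(u)-\mu_{i,k}|\le\sqrt{L/u},\qquad|\hat\mu_i(u)-\mu_i|\le\sqrt{L/(Ku)}.$$
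By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2n(K+1)Te^{-2L}\le4/(nKT)$. This contributes $O(1)$ to the regret.

Assume $\mathcal E$, and fix a best arm $i_*$. Since $\mu_{i_*,k}\ge\mu_{j,k}-2h$ for all $j,k$, Step 2 never drops $i_*$. Step 3 does not drop it either.

An arm that survives Step 2 at count $u$ has global gap at most $4h+4\sqrt{L/u}$. Summing over pulls and using Cauchy–Schwarz, each agent's regret in round 1 is at most $n+4ht_1+8\sqrt{Lnt_1}$. The total over all agents is at most
$$n\Big(K+8a+8\sqrt{2LKa/h}\Big)=O(na\sqrt L),$$
where we used $K\le ah\le a$.

In round $r\ge2$, every candidate has gap at most $4\sqrt{L/(Ku_{r-1})}\le4\sqrt{2L/m_{r-1}}$. The round contains at most $2nm_r$ pulls, so its regret is $O(n\sqrt L\,m_r/\sqrt{m_{r-1}})=O(na\sqrt L)$.

Summing over the $R$ rounds and using $na=\sqrt{nKT}(h^2M)^{\gamma_R}$ completes the proof. ∎

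**Remark 17.** Algorithm 1 and its analysis apply to all rewards supported on $[0,1]$. Each agent sends $O(n)$ numbers per round, whereas Theorem 2 allows messages of any length.
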